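# A Universal Law for Hidden-State Explosion in Long-Range Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent layer applies one weight matrix at every step, so its behavior on long inputs is very sensitive to initialization. Bar et al. bounded the expected hidden-state variance from below for complex Gaussian Glorot weights. Later work found the exact mean and the growth of higher moments for the same weights. We determine the limiting distribution of the hidden-state variance at every sequence length $t$, for real or complex weights with independent entries and bounded moments of all orders. At width $n$, the variance is asymptotically deterministic up to a sharp threshold $\tau\sim\sqrt{n\log n}$. At $t\sim c\tau$ with $c>1$ it has a stable law of index $1/c$, and for $t\gg\tau$ its logarithm has Gumbel fluctuations. The proof also gives the Gumbel law for the spectral radius of real non-Gaussian matrices.

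## 1 Introduction

Linear recurrences are a basic component of models for long sequences. They reuse a single matrix $W$, so a signal that has traveled for $k$ steps has been multiplied by $W^k$. Initializing such a layer therefore requires an understanding of powers of a random matrix whose exponent grows with the dimension.

Bar, Seleznova, Alexander, Kutyniok and Giryes [1] showed that Glorot initialization is unstable in this regime. Their main theorem states that, for complex Gaussian $W$ and an independent $\mathbf x\sim\mathcal N(0,I_n)$,
$$\mathbb E\|W^k\mathbf x\|^2\ge \frac{n}{k+1}\,\frac{(n+k)!}{n^k\,n!}.\tag{1}$$
Seleznova [2] replaced this bound by an exact formula. Seleznova and Dörnemann [3] then studied higher moments and proved concentration for $k$ up to about $\sqrt{(n\log n)/2}$, beyond which the relative variance diverges.

These results concern complex Gaussian weights, whereas weights in practice are often real and uniform. They also do not describe a typical initialization once rare matrices dominate the moments. We address both points.

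- **The law of the hidden-state variance:** Theorem 5.1 gives its limiting distribution at every sequence length, with exact normalization.
- **A sharp threshold:** Concentration holds up to $\tau\sim\sqrt{n\log n}$, past the range of [3]. A few eigenvalues then take over, and a stable law appears. Theorem 5.2 proves this for the individual powers studied in [1–3].
- **General weights:** Theorem 5.1 covers real and complex weights, including uniform and random sign entries.
- **Rescaling beyond the Gaussian case:** The rescaled initialization of [1] has the same limiting probability of stability for all these weights as for Gaussian ones (Section 4).

## 2 Related Work

**Signal propagation in the double-scaling limit.** The closest works are [1–3]. The mean computed in [2] also appears as a generating function for Hultman numbers [4]. We use that formula, but not the higher-moment results of [3].

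**Extreme eigenvalues and eigenvectors.** The Gumbel law for the spectral radius is due to Rider [5] for complex Gaussian matrices and to Rider and Sinclair [6] for real ones. Cipolloni, Erdős and Xu [7] proved it for complex i.i.d. entries. We know of no earlier proof for general real entries. Studying eigenvector overlaps through Schur decompositions goes back to Chalker and Mehlig [8] and was developed in [9, 10]. Ma and Meng [11] proved that overlaps of extreme complex Gaussian eigenvalues concentrate. Lemma A.4 proves this by a different argument, in a wider region and also for real matrices.

**Random energy models.** The transition we find is that of Derrida's random energy model [12], whose fluctuations were determined in [13, 14]. Our treatment of sums of exponentials follows those works. Huang and Hanin [15] relate the same model to sums of products of random matrices.

**Comparison methods.** Lindeberg replacement with smooth cutoffs is used as in Tao and Vu [16]. Our delocalization estimate uses independence of rows, in the spirit of Rudelson and Vershynin [17].

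## 3 Problem Setup

### 3.1 Linear Recurrent Layer

Let $\mathbf h_t=W\mathbf h_{t-1}+\mathbf x_t$, with $\mathbf h_{-1}=0$ and i.i.d. inputs $\mathbf x_t\sim\mathcal N(0,I_n)$ independent of $W$. The hidden-state variance of a given initialization is
$$S_t:=\mathbb E\big[\|\mathbf h_t\|^2\mid W\big]=\sum_{k=0}^t\|W^k\|_F^2 .$$

### 3.2 Glorot-Type Initialization

We say that $W$ is of *Glorot type* if its entries are independent and
$$\mathbb EW_{ij}=0,\qquad \mathbb E|W_{ij}|^2=1/n,\qquad \mathbb E|\sqrt n\,W_{ij}|^p\le C_p\quad\text{for every }p,$$
with $C_p$ independent of $n,i,j$. Either all entries are real, and we set $\beta=1$, or they are complex with $\mathbb EW_{ij}^2=0$, and we set $\beta=2$. They need not have a density or a common law. Define
$$\rho_n=\log\frac{n}{2\pi(\log n)^2},\qquad \tau=\sqrt{n\rho_n}.$$

### 3.3 The Mean for Complex Gaussian Weights

For complex Gaussian $W$, it is known ([2]; [3, Proposition 2.1]) that
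$$m_k:=\mathbb E\|W^k\|_F^2=\frac{n^2}{(k+1)(k+2)}\Big[\prod_{j=1}^{k+1}\Big(1+\frac jn\Big)-\prod_{j=1}^{k+1}\Big(1-\frac jn\Big)\Big].$$
We use $m_k$ and $\bar S_t:=\sum_{k\le t}m_k$ as normalizations for every weight distribution. Expanding the logarithms of the products gives, for $k,t=O(\tau)$ and $s=t/\sqrt n$,
$$m_k\sim n\,\frac{\sinh(k^2/2n)}{k^2/2n},\qquad\text{and}\qquad \bar S_t\sim n^{3/2}s^{-3}e^{s^2/2}\ \text{ if }s\to\infty.\tag{2}$$

## 4 Spectral Radius and Rescaling for General Weights

Write $r(W)$ for the spectral radius. The three theorems below are proved in Appendix A.

**Theorem 4.1 (Spectral radius).** *If $W$ is of Glorot type, then for every $y\in\mathbb R$,*
$$\mathbb P\Big(r(W)<1+\sqrt{\frac{\rho_n}{4n}}+\frac{y}{\sqrt{4n\rho_n}}\Big)\longrightarrow \exp\Big(-\frac\beta2e^{-y}\Big).$$

The initialization proposed in [1] divides a Gaussian matrix by the threshold in this display. The variance $S_t$ stays bounded in $t$ exactly when the spectral radius is below one. The same rescaling therefore gives bounded variance with limiting probability $\exp(-\frac\beta2e^{-y})$ for every Glorot-type initialization.

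## 5 Explosion of Hidden States at Every Sequence Length

### 5.1 The Law of Hidden-State Growth

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $c>1$, let $Z_{c,\beta}$ be the positive stable variable with
$$\mathbb Ee^{-uZ_{c,\beta}}=\exp\big(-(\beta/2)^{1-1/c}\,\Gamma(1-1/c)\,u^{1/c}\big).$$

**Theorem 5.1 (Variance law).** *Let $W$ be of Glorot type, and let $t=t(n)$ satisfy $t/\tau\to c\in[0,\infty]$. Put $b_t=(n/\rho_n)e^{t\tau/n}$.*

1. *If $c\le1$, then*
$$\frac{S_t}{\bar S_t\,\Phi\big((\tau-t)/\sqrt n\big)}\longrightarrow1\quad\text{in probability}.$$
2. *If $1<c<\infty$, then $S_t/b_t\to Z_{c,\beta}$ in distribution.*
3. *If $c=\infty$, then $\mathbb P\big(\frac\tau t\log(S_t/b_t)\le y\big)\to\exp(-\frac\beta2e^{-y})$ for every $y$.*

For Gaussian weights we also obtain the law of the quantity whose mean is bounded in (1).

**Theorem 5.2 (A single power).** *For real or complex Gaussian $W$, parts 1 and 2 hold with $S_t$, $\bar S_t$, $b_t$ replaced by $\|W^t\|_F^2$, $m_t$, $\sqrt{n/\rho_n}\,e^{t\tau/n}$.*

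The proof shows that an eigenvalue $\lambda$ well outside the unit disk contributes about $|\lambda|^{2t}/(|\lambda|^2-1)^2$ to $S_t$. One factor in the denominator comes from summing over time. The other comes from non-orthogonality of eigenvectors, which the proof of (1) discards.

### 5.2 Concentration Below the Threshold

By passing to subsequences, Theorem 5.1 gives $S_t/\bar S_t\to1$ whenever $(\tau-t)/\sqrt n\to\infty$. In particular, $\mathbb E\|\mathbf h_t\|^2\ge(1-o(1))\bar S_t$ in this range, for all Glorot-type weights. At $t\asymp\sqrt n$, summing (1) gives order $n\log n$, while a typical initialization has $S_t\asymp n^{3/2}$.

The range is sharp: at $t=\tau+u\sqrt n$, the ratio $S_t/\bar S_t$ tends to $\Phi(-u)<1$.

### 5.3 Freezing Above the Threshold

**Corollary 5.3 (Growth exponent).** *If $W$ is of Glorot type and $t\sim c\sqrt{n\log n}$ with $0<c<\infty$, then, in probability over weights and inputs,*
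$$\frac{\log\|\mathbf h_t\|^2}{\log n}\longrightarrow\begin{cases}(3+c^2)/2,&c\le1,\\ 1+c,&c\ge1.\end{cases}$$

*Proof.* Given $W$, the ratio $\|\mathbf h_t\|^2/S_t$ is a convex combination of independent $\chi_1^2$ variables. It has mean one and Laplace transform at most $(1+2u)^{-1/2}$, so its logarithm is tight. Apply Theorem 5.1 and (2). ∎

For $c>1$, the complex Gaussian mean thus exceeds the typical variance by a factor $n^{(c-1)^2/2+o(1)}$.

## 6 Conclusion

The limiting law of the hidden-state variance depends on a Glorot-type initialization only through whether the weights are real or complex. Up to length $\tau$, even that distinction disappears. Past $\tau$, the variance remains random at large width and is governed by the extreme eigenvalues.

**Limitations and Future Work.** The results are asymptotic, and the scales involved grow so slowly that convergence may be slow at practical widths. We treat uncorrelated inputs at initialization only. Theorem 5.2 is proved for Gaussian weights, because our comparison argument uses the sum over time.

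## References

1. N. Bar, M. Seleznova, Y. Alexander, G. Kutyniok, R. Giryes. Revisiting Glorot initialization for long-range linear recurrences. arXiv:2505.19827.
2. M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.
3. M. Seleznova, N. Dörnemann. Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces. arXiv:2611.41087.
4. N. Alexeev, P. Zograf. Hultman numbers, polygon gluings and matrix integrals. arXiv:1111.3061.
5. B. Rider. A limit theorem at the edge of a non-Hermitian random matrix ensemble. *J. Phys. A*, 2003.
6. B. Rider, C. Sinclair. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.*, 2014.
7. G. Cipolloni, L. Erdős, Y. Xu. Universality of extremal eigenvalues of large random matrices. arXiv:2312.08325.
8. J. Chalker, B. Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.*, 1998.
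9. P. Bourgade, G. Dubach. The distribution of overlaps between eigenvectors of Ginibre matrices. *Probab. Theory Related Fields*, 2020.
10. Y. Fyodorov. On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles. *Comm. Math. Phys.*, 2018.
11. Y. Ma, X. Meng. Dynamics and noise sensitivity of the spectral radius of the complex Ginibre ensemble. arXiv:2612.21398.
12. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
13. A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 2002.
14. G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 2005.
15. K. H. Huang, B. Hanin. Top singular value in sum-products of random matrices. arXiv:2607.04047.
16. T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics. *Acta Math.*, 2011.
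17. M. Rudelson, R. Vershynin. Delocalization of eigenvectors of random matrices with independent entries. *Duke Math. J.*, 2015.
18. J. Ginibre. Statistical ensembles of complex, quaternion, and real matrices. *J. Math. Phys.*, 1965.
19. P. Forrester, T. Nagao. Eigenvalue statistics of the real Ginibre ensemble. *Phys. Rev. Lett.*, 2007.
20. H.-J. Sommers, W. Wieczorek. General eigenvalue correlations for the real Ginibre ensemble. *J. Phys. A*, 2008.
21. A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.*, 1994.
22. A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 1997.

## Appendix A: Proofs

The matrix $W$ is Gaussian until Section A.8, which transfers the results to general weights.

### A.1 Notation and Known Facts

Matrix norms are Frobenius norms, and "whp" means with probability tending to one. Set
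$$L=\log n,\quad a=\sqrt{\rho_n},\quad s=\frac t{\sqrt n},\quad T=\tau L^2,\quad \ell=\frac{L^{-3}}{\sqrt n},\quad \ell_0=\frac{L^{-5}}{\sqrt n},\quad r_+=e^{\sqrt{L/n}}.$$
Note that $\ell T\le1$. The *height* of $z$ is $x(z)=\sqrt n\log|z|^2$, so $|z|^{2t}=e^{sx(z)}$. Put
$$G(z)=(z-W)^{-1},\qquad X(z)=n+\|G(z)\|^2.$$
Since $G'=-G^2$, the function $X^{-1/2}$, extended by zero on the spectrum, is 1-Lipschitz. We often bound a symmetric quadratic form by its largest absolute row sum (the Schur test).

We use the following facts about Gaussian matrices.

**(F1) Correlations** [18–20]. Let
$$k_m(\zeta,\omega)=e^{-(|\zeta|^2+|\omega|^2)/2}\sum_{j=0}^m\frac{(\zeta\bar\omega)^j}{j!},\qquad h(\zeta)=e^{2y^2}\operatorname{erfc}(\sqrt2|y|),\quad y=\operatorname{Im}\zeta.$$
Here $h\asymp(1+|y|)^{-1}$, and $\sqrt{2\pi}|y|h$ is at most one and tends to one as $|y|\to\infty$.

For $\beta=2$, let $\Lambda$ be the spectrum of $\sqrt nW$. Its correlation functions are $R_k=\det[K(\zeta_i,\zeta_j)]$, with $K=k_{n-1}/\pi$.

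For $\beta=1$, let $\Lambda$ be the part of that spectrum in the open upper half-plane. This process is Pfaffian for both parities of $n$. Its squared correlation function $R_k^2$ is the determinant, on the $2k$ points $\zeta_i,\bar\zeta_i$, of
$$K(\zeta,\omega)=\operatorname{sgn}(\operatorname{Im}\omega)\frac{i(\bar\omega-\zeta)}{\sqrt{2\pi}}\sqrt{h(\zeta)h(\omega)}\,k_{n-2}(\zeta,\omega).$$
For bounded $f\ge0$ on $\mathbb C$, invariant under conjugation if $\beta=1$, the corresponding Fredholm identity is
$$\Big(\mathbb E\prod_{\zeta\in\Lambda}(1+f(\zeta))\Big)^{2/\beta}=\det\big(I+\sqrt fK\sqrt f\big).\tag{3}$$

**(F2) Real eigenvalues.** By the formula of [21], the real eigenvalues of $\sqrt nW$ have intensity at most $Ce^{-(|\zeta|-\sqrt n)_+^2/C}$.

**(F3) Schur form** [18, 22]. Order the eigenvalues by any rule depending only on the spectrum. Given the diagonal blocks of the Schur form, the entries above them are independent Gaussians of variance $1/n$. For $\beta=1$, a pair $\lambda,\bar\lambda$ has a $2\times2$ block unitarily equivalent to $\left(\begin{smallmatrix}\lambda&\Delta\\0&\bar\lambda\end{smallmatrix}\right)$. Given the spectrum, the variables $\Delta>0$ are independent, with densities proportional to
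$$\Delta e^{-n\Delta^2/2}\big(\Delta^2+4(\operatorname{Im}\lambda)^2\big)^{-1/2}.$$
Hence $n\Delta^2$ is stochastically dominated by $\chi_2^2$.

**(F4) Partial Schur form** [10, 22]. Given a non-real eigenvalue at $z$, in the Palm sense, $W$ is unitarily equivalent to $\left(\begin{smallmatrix}Z&V\\0&W'\end{smallmatrix}\right)$ with independent blocks. Here $Z$ is the block of $z$ from (F3), $V$ is Gaussian, and $W'$ has the Gaussian law weighted by $|\det(z-W')|^2$. All Gaussian variances are $1/n$.

**(F5) Hessenberg form.** Successive Householder reflections fixing $e_1$ reduce $W$ to an upper Hessenberg matrix $H$ with independent entries. The entries on and above the diagonal keep their Gaussian law, and $H_{j+1,j}\sim\chi_{\beta(n-j)}/\sqrt{\beta n}$.

By (F1), $K(\zeta,\zeta)\le\pi^{-1}\mathbb P(\mathrm{Gamma}(n)>|\zeta|^2)$. Chernoff's bound then shows that the non-real eigenvalues of $W$ at height $x\ge0$ and argument $\theta$ have intensity at most
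$$\sqrt n\,e^{x/\sqrt n-x^2/2}\,dx\,\frac{d\theta}{2\pi}.\tag{4}$$
With (F2), this shows that whp every height is below $\frac32\sqrt L$, whereas $x(r_+)=2\sqrt L$.

### A.2 Short Sequences

**Lemma A.1.** *If $t=o(\tau)$, then $\mathbb E(\|W^k\|^2-m_k)^2\le n^{7/4+o(1)}$ uniformly in $k\le t$.*

Since $m_k\ge(1-o(1))n$, this proves the Gaussian case of Theorems 5.1 and 5.2 for $c=0$.

*Proof.* Assume $k\ge1$. For $p=1,2$, expand $\|H^ke_1\|^{2p}$ over $2p$ paths of length $k$ starting at 1, where paths $2i-1$ and $2i$ have the same endpoint. Each step either climbs from $j$ to $j+1$ or *jumps* from $j$ to some $i\le j$. Call $j-i+1$ the *drop* of the jump. A path ends at $k+1$ minus the sum of its drops.

Wick's formula pairs identical jumps, with weight $1/n$ per pair. With $M$ pairs, there are at most $(2M+1)^3(2M-1)!!\le C^MM!$ ways to choose the number of jumps in each path and their pairing.

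Given these choices, the paths are determined by the time and drop of the first jump of each pair. Indeed, the second jump has a known starting point, and a path only climbs between jumps. There are at most $\binom{4k}M$ choices of times. The $M$ drops sum to at most $2k$, giving at most $\binom{2k}M$ choices.

First replace $H_{j+1,j}$ by $\sqrt{1-j/n}\le1$. The terms with $M$ pairs then have total weight at most $(Ck^2/n)^M/M!$.

Call a pairing *direct* if every pair joins paths 1 and 2 or paths 3 and 4. For any other pairing, an endpoint constraint determines one drop from the others. We may then replace $\binom{2k}M$ by $\binom{2k}{M-1}$, so these pairings contribute at most $C(k/n)e^{Ck^2/n}$ in total. The direct pairings contribute $A_k^p$, where $A_k\le e^{Ck^2/n}=n^{o(1)}$ does not depend on $\beta$.

Now restore the random subdiagonal. Each run of climbing steps acquires a factor $\omega\ge0$. The moments of $\chi^2$ variables give $\mathbb E\omega^2=1$ and $\mathbb E\omega^{2q}\le e^{2q^2k/n}$ for integers $q\ge1$. In particular,
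$$\mathbb E(\omega-1)^2\le\mathbb E(\omega^2-1)^2\le Ck/n.$$
There are at most $R=2M+4$ runs, so telescoping and Hölder's inequality give
$$\Big|\mathbb E\prod_i\omega_i-1\Big|\le CR\sqrt{k/n}\;e^{R^2k/n}.$$
For $M\le n/k$, the exponential is at most $C^{M+1}$. For $n/k<M\le2k$, it is $n^{o(M)}$, while $M!\ge n^{M/3}$. Summing over $M$ yields
$$\mathbb E\|W^ke_1\|^{2p}=A_k^p+O(n^{-1/4+o(1)}).$$
The case $\beta=2$, $p=1$ identifies $A_k$ with $m_k/n$ up to this error. Hence $\mathbb E(\|W^ke_1\|^2-m_k/n)^2\le n^{-1/4+o(1)}$. By invariance, $e_1$ can be replaced by an independent uniform unit vector. Averaging over it and applying Jensen's inequality proves the lemma. ∎

### A.3 The Resolvent Near the Spectral Edge

Let $\mathcal A=\{1-2L^{2/3}n^{-1/2}\le|z|\le2\}$ and $d(z)=(|z|-1)_++n^{-1/2}$.

**Lemma A.2.** *For each small $\epsilon>0$, the following hold whp.*

*(a) Every disk of radius $n^{-1/2}$ centered in $\mathcal A$ contains at most $CL^{3/4}$ eigenvalues.*

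*(b) $X(z)\le n^{1+\epsilon}/d(z)$ for every $z\in\mathcal A$ at distance at least $\ell_0$ from the spectrum.*

*Proof.* **Kernel bounds.** Let $v(\zeta)$ be the unit vector with coordinates $v_j=e^{-|\zeta|^2/2}\zeta^j/\sqrt{j!}$, $j\ge0$. Let $\Pi$ project onto $j\le m$. Then $k_m=v(\omega)^*\Pi v(\zeta)$, so $|k_m|\le1$ and $\int|k_m|^2d^2\omega\le\pi$.

The operator $(Av)_j=\sqrt{j+1}\,v_{j+1}$ satisfies $Av(\zeta)=\zeta v(\zeta)$ and $\|(A^*-\bar\omega)v(\omega)\|=1$. Therefore
$$(\zeta-\omega)k_m=v(\omega)^*(A-\omega)\Pi v(\zeta)+\sqrt{m+1}\,\overline{v_m(\omega)}\,v_{m+1}(\zeta).$$
This is bounded, because $|v_j|^2\le C/\sqrt{j+1}$. Using $|\zeta-\bar\omega|\le|\zeta-\omega|+2\sqrt{|\operatorname{Im}\zeta\operatorname{Im}\omega|}$, we obtain, for the relevant $m$,
$$|K(\zeta,\omega)|\le C|k_m(\zeta,\omega)|+C\sqrt{h(\zeta)h(\omega)}\le C'.\tag{5}$$

**Counting eigenvalues.** Let $B$ be a unit disk centered at $\zeta_0$. Divide $K(\zeta,\omega)$ by $\exp(-|\zeta|^2/2+\zeta\bar\zeta_0-|\zeta_0|^2/2)$, and also by $\sqrt{h(\zeta)/h(\zeta_0)}$ if $\beta=1$. These factors have modulus comparable to one on the doubled disk, where the quotient is bounded and analytic in $\zeta$.

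Truncating its Taylor series shows that the $j$-th singular value of $K$ restricted to $B\cup\bar B$ is at most $Ce^{-j/C}$. By (3), the number $N$ of points of $\Lambda$ there satisfies $\mathbb Ee^{uN}\le e^{Cu^2}$ for $u\ge1$. A union bound over $O(n)$ disks shows that whp every unit disk contains at most $C\sqrt L$ non-real eigenvalues of $\sqrt nW$.

By (F2) and Markov's inequality, whp
$$\sum_{\lambda\text{ real}}\min\big(1,\,n^{-1}\operatorname{dist}(\lambda,\mathcal A)^{-2}\big)\le L^{3/4}.\tag{6}$$
This proves (a). With $\phi_\lambda=1/(n|z-\lambda|^2)$ and $g_\lambda=\min(1,\phi_\lambda)$, it also gives $\sum_\lambda g_\lambda^2\le CL^{3/4}$ for all $z\in\mathcal A$.

**A linear statistic.** Fix $z\in\mathcal A$ and put $g(\zeta)=\min(1,|\zeta-\sqrt nz|^{-2})$. We claim that
$$\int g(\zeta)K(\zeta,\zeta)\,d^2\zeta\le\log\frac1{d(z)}+O(\log L).$$
The region $|\zeta|>\sqrt n$ contributes $O(1)$ by (4), since $g$ has bounded integral on each circle. Inside it we have $K\le1/\pi$. For $|z|\ge1+n^{-1/2}$, use
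$$\frac1\pi\int_{|w|\le1}\frac{d^2w}{|z-w|^2}=\log\frac{|z|^2}{|z|^2-1}.$$
For the other $z$, moving $z$ radially to modulus $1+n^{-1/2}$ changes $g$ by a function of absolute integral $O(\log L)$. This proves the claim.

Apply (3) to $f=e^{pg}-1$, with $g(\zeta)+g(\bar\zeta)$ in the exponent if $\beta=1$. By (5),
$$\|\sqrt fK\sqrt f\|_{HS}^2\le C\int f^2+C\Big(\int fh\Big)^2\le C_p.$$
The inequality $|\det(I+B)|\le\exp(\operatorname{Re}\operatorname{Tr}B+\frac12\|B\|_{HS}^2)$ now gives
$$\log\mathbb E\exp\Big(p\sum_{\lambda\notin\mathbb R}g_\lambda\Big)\le p\log\frac1{d(z)}+C_p\log L.$$
Take $p$ large and fixed, and use (6). Whp, at every point of an $n^{-2}$-net of $\mathcal A$,
$$\sum_\lambda g_\lambda\le\log(1/d(z))+\epsilon L/4.\tag{7}$$

**The triangular part.** Condition on the spectrum and build the Schur form one block row at a time. Adding a block $Z$ and a Gaussian block row $V$ increases the squared resolvent norm by $\|B\|^2+\|BVG\|^2$. Here $B=(z-Z)^{-1}$, and $G$ is the previous resolvent.

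Thus $n+\|G\|^2$ is multiplied by $1+Q\|B\|^2/n$, where $Q\ge0$ has conditional mean one and bounded conditional moments of every order. By (F3), $\|B\|^2/n$ equals either $\phi_\lambda$ or $\phi_\lambda+\phi_{\bar\lambda}+n\Delta^2\phi_\lambda\phi_{\bar\lambda}$. For each integer $p\ge1$, it follows that
$$\log\mathbb E\big[(X/n)^p\mid\text{spectrum}\big]\le p\sum g_\lambda+C_p\sum g_\lambda^2+C_p\sum_{\phi_\lambda>1}\log(2\phi_\lambda).$$
At distance at least $\ell_0/2$ from the spectrum, the last two terms are $O_p(L^{3/4}\log L)=o(L)$. Markov's inequality with $p$ large and (7) give $X\le n^{1+\epsilon/2}/d(z)$ at all such net points. The Lipschitz property of $X^{-1/2}$ gives (b). ∎

### A.4 A Contour Estimate

Let $\mathcal Q$ be the set of $q\in\ell(\mathbb Z+i\mathbb Z)$ with $1-\ell\le|q|\le r_++\ell$. For $E\subset\{1\le|z|\le r_+\}$, let $\mathcal Q(E)$ consist of the points of $\mathcal Q$ at distance less than $\ell$ from $E\cup\{|z|=1\}$.

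Choose an open disk of radius in $[\ell,2\ell]$ about each $q\in\mathcal Q(E)$. Let $\Omega$ be the union of these disks and the unit disk. Then $\Omega$ contains $E$ and the closed unit disk, and $\partial\Omega$ consists of arcs of the chosen circles.

**Lemma A.3.** *For $t\le T$ and any continuous matrix-valued $F$ on $\partial\Omega$,*
$$\sum_{k\le t}\Big\|\oint_{\partial\Omega}z^kF(z)\,dz\Big\|^2\le n^{-1/2+o(1)}\sup\|F\|^2\sum_{q\in\mathcal Q(E)}|q|^{2t}.$$

*Proof.* Let $z,w$ lie on the circles about $q,q'$. Summing the geometric series and using $\ell T\le1$ gives
$$\Big|\sum_{k\le t}(z\bar w)^k\Big|\le\frac{C|q|^t|q'|^t}{\ell+|\arg(q/q')|}.$$
A sector of angle $\ell$ contains $n^{o(1)}$ points of $\mathcal Q$. The matrix $(\ell+|\arg(q/q')|)^{-1}$ therefore has row sums at most $n^{o(1)}/\ell$. Each circle has length $O(\ell)$. Expand the squares and apply the Schur test. ∎

By Lemma A.2, the following holds whp:
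$$\text{for every }q\in\mathcal Q,\quad X\le n^{3/2+\epsilon}\text{ on }\{|z-q|=\varrho\}\text{ for at least }3/4\text{ of the radii }\varrho\in[\ell,2\ell].\tag{8}$$
Indeed, the nearby eigenvalues exclude a set of radii of measure at most $CL^{3/4}\ell_0=o(\ell)$.

### A.5 Eigenvector Overlaps

Let $P_\lambda$ be the spectral projector of $\lambda$, and put $O_\lambda=\|P_\lambda\|^2$.

**Lemma A.4.** *Suppose that $\delta=|z|^2-1$ satisfies $n^{-1/2}\ll\delta\ll1$ and that $|\operatorname{Im}z|\ge n^{-1/4}$. Given an eigenvalue at $z$, we have $\mathbb E|\delta O_z-1|\to0$.*

*Proof.* Let $W_m$ be an $m\times m$ Gaussian matrix with entry variance $1/n$, and let $G_m$ be its resolvent at $z$. Write $\tilde{\mathbb E}_m$ for the normalized expectation weighted by $|\det(z-W_m)|^2$. Put
$$N_m=\|G_me_1\|^2,\qquad r_m=\tilde{\mathbb E}_mN_m,\qquad u_m=\tilde{\mathbb E}_mN_m^{-1}.$$
Border $W_m$ by a first row $(w_0,v^\top)$ and a column $b$. The determinant is multiplied by $\xi=z-w_0-v^\top G_mb$, and
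$$N_{m+1}=Y/|\xi|^2,\qquad Y=1+\|G_mb\|^2.$$
By invariance, under $\tilde{\mathbb E}_m$ the variable $Y$ is distributed as $1+\|b\|^2N_m$ with $b$ independent. Given $W_m$ and $b$,
$$\mathbb E|\xi|^2=|z|^2+Y/n,\qquad \mathbb E|\xi|^4\le|z|^4+6|z|^2Y/n+3Y^2/n^2.$$
The first identity gives $r_{m+1}\le(1+r_m)/(1+\delta)$, with $r_0=0$. Hence $r_m\le1/\delta$ for $m\le n$. The second gives
$$u_{m+1}\le(1+\delta)\tilde{\mathbb E}_mY^{-1}+\frac7n\le\frac{(1+\delta)u_m}{u_m+(m-2)/n}+\frac7n\qquad(m\ge3).$$
Here we applied Jensen's inequality first in $\|b\|^{-2}$, whose mean is at most $n/(m-2)$, and then in $N_m^{-1}$.

Fix $\eta\in(0,1)$. For $m\ge n-\eta\delta n+2$, we have $u_{m+1}\le\psi(u_m)$, where
$$\psi(u)=\frac{(1+\delta)u}{u+1-\eta\delta}+\frac7n.$$
This function is increasing and bounded by 3. Since $n\delta^2\to\infty$, it satisfies $\psi(u)\le u-\eta u^2/20$ on $[(1+2\eta)\delta,3]$. So $u_m$ falls below $(1+2\eta)\delta$ within $O(1/(\eta\delta))=o(\eta\delta n)$ steps and stays there.

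For $m=n-1$ and $m=n-2$, we conclude that
$$\tilde{\mathbb E}_m\big[\delta N_m+(\delta N_m)^{-1}-2\big]\to0,$$
and hence $\delta N_m\to1$ in mean. For $\beta=2$, (F4) gives $O_z=1+\|VG_{n-1}\|^2$, and invariance finishes the proof.

For $\beta=1$, (F4) gives
$$O_z=\Big(1+\frac{\Delta^2}{4(\operatorname{Im}z)^2}\Big)\big(1+\|l^*VG_{n-2}\|^2\big),$$
where $l$ is a unit left eigenvector of $Z$. The first factor tends to one in mean. Let $B=\delta G_{n-2}G_{n-2}^*/n$. We have shown that $g^\top Bg\to1$ in mean for an independent real standard Gaussian vector $g$.

The first absolute moment of a Gaussian polynomial of degree two is comparable to its root mean square. Hence $|\operatorname{Tr}B-1|+\|\operatorname{Re}B\|\to0$ in mean. Since $0\preceq B\preceq B+\bar B$, also $\|B\|\to0$ in mean. Given $Z$, the coordinates of $\sqrt n\,l^*V$ are independent, with variance one and bounded fourth moments. Thus $\delta\|l^*VG_{n-2}\|^2\to1$ in mean, uniformly in $Z$. ∎

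### A.6 Long Sequences with Gaussian Weights

Assume $c>0$ and $t\le T$. Put
$$c'=\min(c,1),\qquad x_0=c'a/2,\qquad \sigma=c'^2/16,$$
so that $e^{-x_0^2/2}=n^{-2\sigma+o(1)}$. Let
$$\mathcal D=\{x_0\le x(z)\le2\sqrt L,\ |\operatorname{Im}z|\ge n^{-\sigma}\},$$
and define $\mathcal D'$ in the same way with $x_0-1$ and $n^{-\sigma}/2$. For $\alpha\in\{1,2\}$, put
$$w(x)=(\sqrt n/x)^\alpha e^{sx},\qquad\Sigma_\alpha=\sum_{\lambda\in\mathcal D}w(x(\lambda)).$$
We find the law of $\Sigma_\alpha$ and then show that $S_t/\Sigma_2\to1$.

**Step 1: correlations in $\mathcal D'$.** For $m\in\{n-1,n-2\}$, write
$$\sum_{j\le m}\frac{(nu)^j}{j!}=\frac{(nu)^m}{m!}\sum_{j\le m}c_ju^{-j},\qquad c_j=\frac{m!}{(m-j)!\,n^j}.$$
The $c_j$ decrease from 1 and equal $1-o(1)$ for $j=o(\sqrt n)$. At $u=|z|^2$ with $z\in\mathcal D'$, the last sum is therefore asymptotic to $\sqrt n/x(z)$. By Stirling's formula, the intensity in $\mathcal D'$ is uniformly asymptotic to
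$$\nu(x)\,dx\,\frac{d\theta}{2\pi},\qquad\nu(x)=\sqrt n\,\varphi(x)/x.$$

At $u=z\bar z'$, summation by parts bounds the sum by $C/|z\bar z'-1|\le C/|z-z'|$. So $|k_m|$, divided by the square roots of its diagonal values, is at most $\min(1,C\sqrt{L/n}/|z-z'|)$. For $\beta=1$, the normalized kernel $K$ has an additional factor of at most $1+n^\sigma|z-z'|$.

Consequently, on $\mathcal D'$ we have $R_k\le C_k\prod R_1$ everywhere, and $R_k\sim\prod R_1$ when all mutual distances exceed $n^{-1/4}$. Closer configurations occupy a vanishing fraction of the angles. Integrals of products of nonnegative functions of the heights against $R_k$ therefore factorize asymptotically.

**Step 2: the law of $\Sigma_\alpha$.** Write $x=a+y/a$. The definition of $\rho_n$ gives $\nu(a)/a\to1$. By Step 1 and factorial moments, the values $y$ of the eigenvalues in $\mathcal D$ converge on each half-line $[-A,\infty)$ to a Poisson process $(y_i)$. Its intensity is $\frac\beta2e^{-y}dy$, and each point occurs $2/\beta$ times. Together with (4) and (F2), this recovers the Gaussian case of Theorem 4.1.

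Define $\mu_A=\int_{x_0}^{a-A/a}w\nu\,dx$, and note that
$$w\nu\,dx=(1+o(1))\,w(a)\,(a/x)^{\alpha+1}e^{(t/\tau-1)y-y^2/(2a^2)}\,dy.\tag{9}$$

Suppose $c\le1$. Then (9) gives $\mu_0/w(a)\to\infty$. The heights above $a$ contribute $O_{\mathbb P}(w(a))$. Since $w$ is increasing, those below $a$ contribute a sum with mean $(1+o(1))\mu_0$ and variance at most $Cw(a)\mu_0+o(\mu_0^2)$. Thus $\Sigma_\alpha/\mu_0\to1$ in probability. Moreover,
$$\mu_0=n^{(\alpha+1)/2}e^{s^2/2}\int_{x_0}^a\frac{\varphi(x-s)}{x^{\alpha+1}}\,dx\sim\Big(\frac{\sqrt n}s\Big)^{\alpha+1}e^{s^2/2}\,\Phi(a-s).$$
The last step holds because a variable $\mathcal N(s,1)$ conditioned to be below $a$ is within $O_{\mathbb P}(1)$ of $\min(s,a)\sim s$. By (2), these are the normalizations claimed in the two theorems.

Suppose $c>1$. Then (9) gives
$$\mu_A\le Cw(a)e^{-(t/\tau-1)A}.\tag{10}$$
If $c<\infty$, let $n\to\infty$ and then $A\to\infty$. We obtain $\Sigma_\alpha/w(a)\to\frac2\beta\sum_ie^{cy_i}$ in distribution. The Poisson Laplace functional identifies this limit as $Z_{c,\beta}$.

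If $c=\infty$, (10) shows that $\Sigma_\alpha$ is within a tight factor of its largest term. Hence $\frac\tau t\log(\Sigma_\alpha/w(a))\to\max_iy_i$. For $\alpha=2$, we have $w(a)=b_t$.

In every case, for each $\eta>0$ there are $A,C$ such that, for large $n$,
$$\mathbb P(\mu_A\le C\Sigma_\alpha)\ge1-\eta.\tag{11}$$
For $c\le1$, take $A=0$. For $c>1$, use (10) and choose $A$ so that a point above $-A$ is sufficiently likely.

**Step 3: irregular eigenvalues.** Call $\lambda\in\mathcal D$ *regular* if no other eigenvalue in $\mathcal D'$ is within $n^{\sigma-1/2}$ of it. Let $E$ be the set of all other eigenvalues of modulus at least one, and put
$$\mathcal R=\sqrt n+\sum_{\lambda\in E}|\lambda|^{2t}.$$
We claim that whp
$$n^{\alpha/2}\mathcal R\le n^{-\sigma/2}\Sigma_\alpha.\tag{12}$$

Fix $A$ and let $x_*=\min(s,a-A/a)\sim2x_0$. Integrating over $[x_*-1/s,x_*]$ gives
$$\mu_A\ge n^{(\alpha+1)/2-o(1)}e^{sx_*-x_*^2/2}.$$
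By (4) and (F2), the term $\sqrt n$, the real eigenvalues, and the heights below $x_0$ contribute $O_{\mathbb P}(n^{1/2+o(1)}e^{sx_0-x_0^2/2})$ to $\mathcal R$. The two exponents differ by at least $(x_*-x_0)^2/2=(2\sigma+o(1))L$.

At heights in $[x_0,2\sqrt L]$, non-real irregular eigenvalues have intensity at most $n^{-\sigma+o(1)}\nu$. For those near the real axis, this follows from (4). For those with a close neighbor, use $R_2\le CR_1R_1$: the relevant sector has expected count at most $Cn^\sigma e^{-(x_0-1)^2/2}=n^{-\sigma+o(1)}$.

So whp none of them lies above $a-A/a$, and those below contribute at most $n^{-\sigma+o(1)}\mu_A$ to $n^{\alpha/2}\mathcal R$ in expectation. Now (11) proves (12).

Next, Lemma A.4 gives
$$\sum_{\lambda\in\mathcal D}\big|x(\lambda)O_\lambda/\sqrt n-1\big|\,w(x(\lambda))=o_{\mathbb P}(\Sigma_\alpha).$$
Indeed, the terms below $a-A/a$ have expected sum $o(\mu_A)$. Above that height, the unweighted errors have expected sum $o(1)$. With (12), we obtain
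$$\sum_{\lambda\text{ regular}}O_\lambda|\lambda|^{2t}\big(\sqrt n/x(\lambda)\big)^{\alpha-1}=(1+o_{\mathbb P}(1))\Sigma_\alpha.\tag{13}$$

**Step 4: the hidden state.** Build $\Omega$ from $E$, using circles supplied by (8). Whp the regular eigenvalues are at distance at least $n^{-1/2}/3$ from $E$ and the unit disk. Hence
$$W^k=\sum_{\lambda\text{ regular}}\lambda^kP_\lambda+\frac1{2\pi i}\oint_{\partial\Omega}z^kG(z)\,dz.$$
By Lemma A.3, the squared norms of the integrals sum to at most $n^{1+2\epsilon}\mathcal R$. By (12), this is $o(\Sigma_2)$ for $\epsilon<\sigma/4$.

Expand the squared norm of the first term and sum over $k\le t$. The diagonal terms are
$$d_\lambda=O_\lambda\frac{|\lambda|^{2t+2}-1}{|\lambda|^2-1}\sim O_\lambda|\lambda|^{2t}\frac{\sqrt n}{x(\lambda)}.$$
By the geometric series and Cauchy–Schwarz, the cross term of $\lambda,\lambda'$ is at most $C\sqrt{L/n}\,|\lambda-\lambda'|^{-1}\sqrt{d_\lambda d_{\lambda'}}$.

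The arguments of regular eigenvalues are separated by at least $n^{\sigma-1/2}/2$. The Schur test therefore bounds all cross terms together by $n^{-\sigma+o(1)}\sum d_\lambda$. Now (13) gives $S_t/\Sigma_2\to1$ in probability, which proves Theorem 5.1 for Gaussian weights and $t\le T$.

Together with (12), this also shows that whp
$$n\Big(\sqrt n+\sum_{|\lambda|\ge1}|\lambda|^{2t}\Big)\le CL\,S_t.\tag{14}$$

### A.7 A Single Power (Theorem 5.2)

It remains to treat $0<c<\infty$. Join eigenvalues at distance less than $3\ell_0$. Call a connected component a *cluster* if it contains an eigenvalue of modulus at least $r_-=1-L^{2/3}n^{-1/2}$.

By Lemma A.2(a), whp each cluster $\mathcal C$ has at most $CL^{3/4}$ elements and diameter at most $\ell$. Let $P_{\mathcal C}$ be its spectral projector. Integrating around its $\ell_0$-neighborhood gives
$$\|W^tP_{\mathcal C}\|^2\le n^{1/2+\epsilon}\max_{\lambda\in\mathcal C}|\lambda|^{2t}.\tag{15}$$

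To enclose the remaining eigenvalues, start from the disk of radius $r_-$, add their $\ell_0$-neighborhoods, and remove those of the clusters. The boundary has length $O(1)$, stays within $2\ell$ of the circle of radius $r_-$, and is at distance at least $\ell_0$ from the spectrum. Their contribution to $W^t$ thus has squared norm at most $Cn^2r_-^{2t}=o(1)$.

For two clusters, order the Schur form so that they come first, together with their conjugates if $\beta=1$. By (F3) and a union bound over pairs, whp every such leading block $U$ satisfies
$$\|U\|^2-\sum_{\lambda\in\operatorname{spec}U}|\lambda|^2\le L^4/n.$$
Choose a complex Schur form of $U$ that begins with $\left(\begin{smallmatrix}U_1&B\\0&U_2\end{smallmatrix}\right)$, where $U_1,U_2$ carry the two clusters. Its off-diagonal part has norm at most $L^2/\sqrt n$.

The two invariant subspaces are the ranges of $\binom I0$ and $\binom YI$, where $YU_2-U_1Y=B$. If the clusters are at distance $d\ge CL^2/\sqrt n$, this equation gives $\|Y\|\le2\|B\|/d$. Hence
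$$|\langle W^tP_{\mathcal C},W^tP_{\mathcal C'}\rangle|\le\min\Big(1,\frac{CL^2}{\sqrt n\,d}\Big)\|W^tP_{\mathcal C}\|\,\|W^tP_{\mathcal C'}\|.$$

These coefficients have row sums $n^{o(1)}$, by Lemma A.2(a). Regular eigenvalues are singleton clusters, and among them the off-diagonal row sums are $n^{-\sigma+o(1)}$. By (13), their contribution to $W^t$ has squared norm $(1+o_{\mathbb P}(1))\Sigma_1$. By (15) and (12), the contribution of all other clusters has squared norm at most $n^{1/2+2\epsilon}\mathcal R=o(\Sigma_1)$. Step 2 of Section A.6 completes the proof. ∎

### A.8 General Weights (Theorems 4.1 and 5.1)

Now let $W$ be of Glorot type. Fix a small $\epsilon>0$. We write $A\lesssim B$ if $A\le n^{C\epsilon}B$ for large $n$, with an absolute constant $C$.

**Lemma A.5 (Delocalization).** *Replace one fixed entry of $W$ by $v$. With probability $1-O(n^{-10})$, the following holds for every $|v|\le n^{\epsilon-1/2}$. Whenever $\frac12\le|z|\le2$ and $X(z)\le n^2$,*
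$$\|Ge_l\|^2+\|e_k^\top G\|^2+n\,|G_{kl}-\delta_{kl}/z|^2\lesssim X/n\quad\text{for all }k,l.\tag{16}$$

*Proof.* Fix $z,v,k,l$. The vector $Ge_l$ lies in the common kernel of the rows of $z-W$ other than $k$ and $l$. This space is independent of row $k$, and its dimension is at most two whenever $z-W$ is invertible.

Apply Rosenthal's inequality to row $k$ against an orthonormal basis of that space. Outside an event of probability $O(n^{-D})$, for any fixed $D$,
$$|zG_{kl}-\delta_{kl}|=|e_k^\top WGe_l|\le Cn^{\epsilon-1/2}\|Ge_l\|.$$
Using columns gives the same bound with $\|e_k^\top G\|$ on the right. Squaring that bound and summing over $k$ gives $\|Ge_l\|^2\lesssim X/n$. Rows are symmetric, and the entry bound follows.

Finally, take a union bound over an $n^{-10}$-net of $(z,v)$. Where $X\le n^2$, the resolvent identity shows that passing to the net changes $G$ by $O(n^{-8})$. ∎

**Slow functions.** Let $\partial$ denote differentiation in entry $(i,j)$ along any unit direction. Put $\kappa=n^{-1/4}$ if $i\ne j$, and $\kappa=1$ if $i=j$. Call a function $F$ *slow* at a matrix if $|\partial^mF|\lesssim\kappa^m$ there, for $m=1,2,3$ and all entries.

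Slowness is preserved by averaging, by multiplication by a fixed power of $L$, and by composition with a function with bounded derivatives. It is also preserved by products of a fixed number of bounded functions. For $F>0$, $\log F$ is slow exactly when $|\partial^mF|\lesssim\kappa^mF$. So the logarithm of a sum or average of exponentials of uniformly slow functions is slow.

**Lemma A.6 (Comparison).** *Let $F$ be smooth, with $|F|\le1$, and slow at every matrix satisfying (16). Then $\mathbb EF(W)$ differs by $o(1)$ from its value for Gaussian weights with the same $\beta$.*

*Proof.* Replace the entries by Gaussians one at a time. Every intermediate matrix is of Glorot type. At each step, condition on the other entries and expand $F$ to second order in the current entry. The Taylor polynomials have equal expectations, since the first two moments agree.

The failure event of Lemma A.5 and entries larger than $n^{\epsilon-1/2}$ contribute $O(n^{-10})$. Otherwise the remainder is $\lesssim n^{-3/2}\kappa^3$. The total error is
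$$\lesssim n^2\cdot n^{-9/4}+n\cdot n^{-3/2},$$
which tends to zero for small $\epsilon$. ∎

**Smooth tests on circles.** Suppose that (16) holds and $X(z)\le2n^{3/2+\epsilon}$. Since
$$\|\partial^mG\|=m!\,|G_{ji}|^{m-1}\|Ge_i\|\,\|e_j^\top G\|,$$
we have
$$\|\partial^mG\|\lesssim\kappa^m\sqrt X.\tag{17}$$
In particular, $\log X(z)$ is slow.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $p=L^4$ and $n\le J\le n^{3/2+\epsilon}$. For a circle $\gamma\subset\{\frac12\le|z|\le2\}$ of radius at least $\ell$, define
$$\chi_\gamma=\chi\Big(\log\operatorname*{avg}_{z\in\gamma}\,(X(z)/J)^p\Big),$$
with value zero if $\gamma$ meets the spectrum. Unless stated otherwise, $J=n^{3/2+\epsilon}$.

If $X\le J$ on $\gamma$, then $\chi_\gamma=1$. Conversely, $X\le2J$ on $\gamma$ throughout the support of $\chi_\gamma$. Otherwise the Lipschitz property would give $X\ge3J/2$ on an arc of length $1/n$, and the average would exceed $e$. Thus $\chi_\gamma$ is smooth, and it is slow wherever (16) holds.

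The number of eigenvalues inside $\gamma$ is locally constant near the support of $\chi_\gamma$. The same two properties therefore hold for
$$\chi_\gamma^{\rm all}=\chi_\gamma\mathbf 1\{\text{all eigenvalues are inside }\gamma\},\qquad \chi_\gamma^{\rm none}=\chi_\gamma\mathbf 1\{\text{no eigenvalue is inside }\gamma\}.$$

**Proof of Theorem 4.1.** Let $\gamma$ be the circle about zero of radius
$$r_y=\exp\Big(\frac{a+y/a}{2\sqrt n}\Big)=1+\sqrt{\frac{\rho_n}{4n}}+\frac{y+o(1)}{\sqrt{4n\rho_n}}.$$
For Gaussian weights, (4) and (F2) show that whp no eigenvalue is within $\ell_0$ of $\gamma$. Lemma A.2 then gives $\chi_\gamma=1$ whp. By Lemma A.6, for general weights,
$$\mathbb E\chi_\gamma\to1,\qquad\mathbb E\chi_\gamma^{\rm all}\to\exp\big(-\tfrac\beta2e^{-y}\big).$$
Hence $\mathbb P(r(W)<r_y)$ has the latter limit. Continuity of the limit in $y$ proves the theorem. ∎

**Proof of Theorem 5.1.** By passing to subsequences, it suffices to treat three cases.

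*Case 1: $t>T$.* Use the circle of radius $r_y$, on which $\chi_\gamma>0$ whp. If $r(W)<r_y$, Parseval's identity gives $S_t\le n^2r_y^{2t}$. If $r(W)\ge r_y$, then $S_t\ge r_y^{2t}$. Since $\tau L/t\to0$, we have $\frac\tau t\log(r_y^{2t}/b_t)\to y$, and the factor $n^2$ is negligible on this scale. Part 3 follows.

In the other two cases, we construct a smooth cutoff $\Theta\in[0,1]$ with two properties:

- For Gaussian weights, $\Theta=1$ whp.
- Both $\Theta$ and $\log S_t$ are slow at every matrix in the support of $\Theta$ that satisfies (16).

This suffices. Let $Y$ be the logarithm of the normalized variance in the theorem, multiplied by $\tau/t$ in part 3. Lemma A.6 applies to $\Theta$ and to $\Theta f(Y)$, for any smooth compactly supported $f$ with $|f|\le1$. The first application gives $\mathbb E\Theta\to1$. The second then transfers the Gaussian limit law of $Y$.

*Case 2: $c=0$.* Let $\gamma$ be the circle about zero of radius $1+d$, where $d=\max\{1/(t+1),\,2\sqrt{L/n}\}$. Take $J=n^{1+\epsilon}/d$ and
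$$\Theta=\chi_\gamma^{\rm all}\cdot\chi\Big(\log\frac{n(t+1)}{2S_t}\Big).$$
Lemmas A.1 and A.2 give the first property. On the support, Parseval's identity and (17) give
$$\sum_{k\le t}\|\partial^mW^k\|^2\lesssim(1+d)^{2t+2}\kappa^{2m}J\lesssim\kappa^{2m}S_t,$$
because $(1+d)^{2t+2}=n^{o(1)}$. By Leibniz's rule and Cauchy–Schwarz, $\log S_t$ is slow. Hence so is $\Theta$.

*Case 3: $c>0$ and $t\le T$.* For $q\in\mathcal Q$, let $g_q$ and $e_q$ be the averages of $\chi_\gamma$ and $\chi_\gamma^{\rm none}$ over circles about $q$ with radius in $[\ell,2\ell]$. Put
$$B=\sum_{q\in\mathcal Q}e^{p(1/2-g_q)},\qquad M=\sqrt n+\sum_{q\in\mathcal Q}|q|^{2t}e^{-pe_q}.$$
Both $\log B$ and $\log M$ are slow wherever (16) holds. With $\gamma_+=\{|z|=r_+\}$, define
$$\Theta=\chi_{\gamma_+}^{\rm all}\cdot\chi(\log B)\cdot\chi\Big(\log\frac{n^{1-\epsilon}M}{S_t}\Big).$$

For Gaussian weights, the following statements hold whp. The first factor equals one, by Lemma A.2. By (8), every $g_q$ is at least $3/4$, so $B\le1$. Also $e_q=1$ unless an eigenvalue lies within $3\ell$ of $q$. Since $|q|^{2t}\le Ce^{2L^3}$, the terms with $e_q=1$ are negligible, and
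$$M\le n^{o(1)}\Big(\sqrt n+\sum_{|\lambda|\ge1}|\lambda|^{2t}\Big).$$
By (14), the last factor equals one as well.

Now take any matrix in the support of $\Theta$ that satisfies (16). Its spectrum lies inside $\gamma_+$. Since $B\le e$, every $g_q$ is positive, so each $q$ is the center of a circle on which $X\le2J$.

Build $\Omega$ from these circles, taking $E$ to be the set of all eigenvalues of modulus at least one. If $q$ is at distance less than $\ell$ from an eigenvalue, then $e_q=0$. Thus $\sum_{q\in\mathcal Q(E)}|q|^{2t}\le n^{o(1)}M$.

The formula $W^k=\frac1{2\pi i}\oint_{\partial\Omega}z^kG(z)\,dz$ holds with this fixed contour for all nearby matrices, so we may differentiate it. Lemma A.3 and (17) give
$$\sum_{k\le t}\|\partial^mW^k\|^2\lesssim n^{-1/2}\kappa^{2m}JM\lesssim\kappa^{2m}\,nM\lesssim\kappa^{2m}S_t,$$
where the last step uses the third factor of $\Theta$. As in Case 2, $\log S_t$ and $\Theta$ are slow. This completes the proof. ∎
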